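# Finite Sample SINR of Kronecker STAP for Arbitrary Targets, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the training cost of clutter cancelation in multiantenna SAR when the clutter covariance is a Kronecker product of low rank factors, observed in white noise. The existing guarantee for Kronecker space-time adaptive processing (STAP) is an expected SINR ratio of at least $1-1/n$ at small noise. It is asymptotic in the number $n$ of training samples and assumes that the target is orthogonal to the clutter. We remove both restrictions, allow arbitrary factor ranks, and prove lower bounds on the loss of all adaptive filters. For single pass Gaussian clutter at small noise, a weighted Kronecker filter is shown to be within three training samples of optimal, for every $n$, every clutter spectrum, and every target not contained in the clutter subspace. For general ranks and textures, the optimal coefficient of $1/n$ is identified. Finally, for Gaussian clutter whose modes are at or above the noise floor, the minimax loss is determined up to absolute constants.

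## I. Introduction

Moving targets in synthetic aperture radar (SAR) data are usually much weaker than the stationary clutter around them. STAP suppresses this clutter with a filter learned from $n$ target-free range bins. With $p$ antennas and $q$ pulses the filter has $pq$ coefficients, while homogeneous training data are scarce. The cost of learning is measured by the ratio $\rho\in[0,1]$ of the achieved signal to interference plus noise ratio (SINR) to the SINR available when the covariance is known. We call $1-\rho$ the loss.

### A. Previous Approaches

For Gaussian data and $n\ge pq$, sample matrix inversion has expected loss $(pq-1)/(n+1)$ [16]. Projecting away an estimated clutter subspace of rank $r$ reduces this to about $r/n$ [15], also for spherically invariant random vector (SIRV) clutter [12]. These low rank analyses take the target to be orthogonal to the clutter. For unstructured clutter, that assumption is relaxed in a large dimensional limit in [7].

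Greenewald, Zelnio and Hero [13], [14] showed that SAR clutter has covariance $A\otimes B$, where the spatial factor $A$ has rank one for a single pass. Their Kron STAP filter removes the spatial and temporal clutter subspaces. With total clutter power one and noise variance $\sigma^2$, their main theorem [13, Thm. IV.2] states that, for large $n$ and a target orthogonal to both subspaces,
$$E[\rho]\ge 1-\frac{(1+\sigma^2)^2}{n}.\tag{1}$$
At small noise this becomes $1-1/n$. For such a target, however, the unadapted matched filter already has $\rho=1$. The targets that need adaptation are those that overlap the clutter.

Related filters use the mode projectors of a tensor SVD [1], [3] or robust rank constrained Kronecker estimates [2]. For a Kronecker covariance without a separate noise term, the average loss is studied in [19], and relative estimation error in [11]. The closest converse is that of Cheng, Chen and Song [6], who bound the coefficient of $1/n$ for all filters in a fixed regular model as $n\to\infty$. Their bound does not apply at a fixed $n$, and in particular not when $n$ is below the clutter rank.

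The contributions of this paper are: 1) a weighted Kronecker filter with an explicit SINR bound at finite sample size and positive noise, without target orthogonality; 2) closed form small noise bounds, which in the setting of (1) divide the loss by the effective rank of $B$; 3) a converse for all filters at every fixed $n$, which nearly coincides with these bounds; and 4) the minimax rate at finite clutter to noise ratio.

Section II gives the model and Section III the filters. Section IV states the results, Section V evaluates them in an example, and the appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle X,Y\rangle=\mathrm{tr}(X^HY)$, and $x_+=\max(x,0)$. A *standard* matrix has independent $\mathcal{CN}(0,1)$ entries. The letter $K$ denotes absolute constants.

## II. SIRV Data Model

We treat returns as $p\times q$ arrays and let $A\otimes B$ denote the map $X\mapsto AXB$. The training samples are
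$$X_m=C_m+\sigma N_m,\qquad C_m=\tau_mA^{1/2}G_mB^{1/2},\qquad m=1,\dots,n.\tag{2}$$
Here $G_m,N_m$ are standard, the textures $\tau_m>0$ are identically distributed with $E\tau_m^2=1$, and all of these are independent. The clutter is *Gaussian* if $\tau_m=1$. The covariance is $\Sigma=A\otimes B+\sigma^2I$.

The positive semidefinite factors have known ranks $r_a,r_b$. A single pass has $r_a=1$, and multiple passes give $r_a>1$ [13]. Their nonzero eigenvalues are $\alpha_1\ge\dots\ge\alpha_{r_a}$ and $\beta_1\ge\dots\ge\beta_{r_b}$, with eigenvectors $\phi_i$ and $\psi_j$. Unless stated otherwise, $\mathrm{tr}A=\mathrm{tr}B=1$, so the effective ranks are $1/\alpha_1$ and $1/\beta_1$.

Let $P_A,P_B$ project onto the ranges of $A,B$, and put $Q_A=I-P_A$ and $Q_B=I-P_B$. Matrices supported on these ranges are inverted there.

### A. Space Time Adaptive Processing

For a steering array $D$ and a filter $w$, with $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$ and $w_*=\Sigma^{-1}D$,
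$$\rho=\frac{|\langle w,D\rangle|^2}{\|w\|_\Sigma^2\|w_*\|_\Sigma^2}=1-\min_{c\in\mathbb C}\frac{\|cw-w_*\|_\Sigma^2}{\|w_*\|_\Sigma^2}.\tag{3}$$
Split $D$ into
$$D_0=Q_ADQ_B,\quad D_A=Q_ADP_B,\quad D_B=P_ADQ_B,\quad D_1=P_ADP_B,$$
with squared Frobenius norms $\pi_0,\pi_A,\pi_B,\pi_1$. The hypothesis of (1) is $D=D_0$. We assume only $D\ne D_1$, and scale $D$ so that $\pi_0+\pi_A+\pi_B=1$. Define
$$\delta_A=\|D_AB^{1/2}\|_F^2\le\beta_1\pi_A,\qquad \delta_B=\|A^{1/2}D_B\|_F^2\le\alpha_1\pi_B.$$
Diagonalizing $\Sigma$ gives $\sigma^2\|w_*\|_\Sigma^2=1+\chi$, where $0\le\chi\le\pi_1\sigma^2/(\alpha_{r_a}\beta_{r_b})$. Hence
$$(1+\chi)\rho=\frac{|\langle w,D\rangle|^2}{\|w\|_F^2+\sigma^{-2}\|A^{1/2}wB^{1/2}\|_F^2}.\tag{4}$$

## III. Kronecker STAP

### A. Kronecker Subspace Estimation

Let $\hat P_A$ project onto the $r_a$ leading eigenvectors of $\sum_mX_mX_m^H$, and let $\hat P_B$ project onto the $r_b$ leading eigenvectors of $\sum_mX_m^HX_m$. Their complements are $\hat Q_A,\hat Q_B$. For $r_a=1$, $\hat P_A$ is the estimator used in (1).

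### B. Weighted Kronecker STAP Filters

For $s,t\in[0,1]$ we use
$$w=\hat Q_AD\hat Q_B+s\,\hat Q_AD\hat P_B+t\,\hat P_AD\hat Q_B.\tag{5}$$
The choices $(s,t)=(0,0),(1,0),(1,1)$ give the Kron STAP, spatial-only and classical projections of [13].

The first term of (5) is protected from clutter by two estimated nulls, and each of the others by only one. The weights trade the signal in these terms against the clutter that leaks through. Given positive integers $e_A\le1/\alpha_1$ and $e_B\le1/\beta_1$, we take
$$s=\Big(1-\frac{r_a}{ne_B}\Big)_+,\qquad t=\Big(1-\frac{r_b}{ne_A}\Big)_+.\tag{6}$$
The choice $e_A=e_B=1$ is always valid.

### C. Clutter Near the Noise Floor

Weak clutter should be attenuated rather than nulled. For $\sigma=1$ and a constant Doppler target $D=ab^H$, we use the following procedure. Its first two steps follow the fit-then-refine approach of tensor SVD [10], [20].

**Algorithm 1.** Form three batches of $\lfloor n/3\rfloor$ samples.

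1. On the first, choose projectors $\tilde P_A,\tilde P_B$ of ranks $r_a,r_b$ that maximize $\sum_i\|\tilde P_AX_i\tilde P_B\|_F^2$.
2. On the second, let $\mathcal U_A$ and $\mathcal U_B$ be the leading $r_a$ and $r_b$ dimensional eigenspaces of $\sum_iX_i\tilde P_BX_i^H$ and $\sum_iX_i^H\tilde P_AX_i$.
3. Project the third onto $\mathcal V=\mathrm{span}(a,\mathcal U_A)\otimes\mathrm{span}(b,\mathcal U_B)$. Within $\mathcal V$, return $\hat\Sigma^{-1}D$, with $\hat\Sigma$ from Lemma D.1.

## IV. SINR Analysis

Let $W_A=\sum_mC_mC_m^H$. Define
$$V_A=A^{-1/2}W_AA^{-1/2}=\sum_{m=1}^n\sum_{j=1}^{r_b}\tau_m^2\beta_j\,g_{mj}g_{mj}^H,\qquad \ell_A=\mathrm{tr}V_A^{-1},\tag{7}$$
where the $g_{mj}\in\mathbb C^{r_a}$ are independent and standard. Let $\sigma^2\mu_A$ be the $r_a$th largest eigenvalue of $W_A$. For $u>0$ put
$$\theta_A=\frac{4(\sqrt{2p}+\sqrt{2u})\sqrt{\mu_A+nq}}{\mu_A},\qquad \gamma_A=\frac{(1+nq/\mu_A)^2}{(1-3\theta_A/2)^3}.$$
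Quantities with subscript $B$ are defined from $W_B=\sum_mC_m^HC_m$ by exchanging $(A,p,r_a,s)$ with $(B,q,r_b,t)$.

**Theorem IV.1 (Weighted Kron STAP SINR).** *Condition on the training clutter $C=(C_m)$, and suppose $\theta=\max(\theta_A,\theta_B)\le1/3$. The filter (5) satisfies*
$$\begin{aligned}E[1-\rho\mid C]\le{}&(1-s)^2\pi_A+s^2\gamma_A\delta_A\ell_A+(1-t)^2\pi_B+t^2\gamma_B\delta_B\ell_B\\&+R_A+R_B+\chi+8e^{-u},\end{aligned}\tag{8}$$
*where*
$$R_A=\gamma_A\Big[(3+2p\pi_1)\theta^2\ell_A+\frac{r_a}{\mu_A}\big(\pi_A+\theta^2+(1-t)^2\big)\Big].$$
*If $V_A,V_B$ are invertible, then*
$$\liminf_{\sigma\to0}E[\rho\mid C]\ge\frac{(\pi_0+s\pi_A+t\pi_B)^2}{\pi_0+s^2(\pi_A+\delta_A\ell_A)+t^2(\pi_B+\delta_B\ell_B)}.\tag{9}$$
*For $(s,t)=(1,0)$ no condition on $W_B$ is needed: take $\theta=\theta_A$ and delete $R_B$ and the terms containing $\ell_B$.*

The proof is in Appendix A. Averaging over the clutter, as in Appendix B, gives closed forms for
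$$\mathcal L(s,t)=\limsup_{\sigma\to0}E[1-\rho].$$

**Corollary IV.2 (Expected SINR).** *Let $r_a\le r_b$.*

*(a) For Gaussian clutter, $n\ge r_b/r_a$ and the weights (6),*
$$\mathcal L(s,t)\le\pi_A\min\Big\{1,\frac{r_a}{ne_B}\Big\}+\pi_B\min\Big\{1,\frac{r_b}{ne_A}\Big\}.\tag{10}$$

*(b) For Gaussian clutter, $r_a=1$ and every $n>\beta_1$,*
$$\mathcal L\big(1,(1-r_b/n)_+\big)\le\frac{\delta_A}{n-\beta_1}+\pi_B\min\Big\{1,\frac{r_b}{n}\Big\}.\tag{11}$$
*If $\pi_B=0$, then also $\mathcal L(1,0)\le\beta_1/n$.*

*(c) For every texture law, $\limsup_{n\to\infty}n\,\mathcal L(1,1)\le r_a\delta_A+r_b\delta_B$.*

*(d) For every texture law, every fixed $\sigma>0$ and $D=D_0$, the weights (6) give $E[1-\rho]=O(n^{-2}\log n)$.*

Part (b) replaces $1-1/n$ by $1-\beta_1/n$, for any temporal signature of the target. It is informative at $n=1$, consistent with the one-sample convergence seen in the simulations of [13]. Under the full hypothesis of (1), part (d) improves the order in $n$ at every noise level.

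We do not recover the noise factor in (1), because it fails for large $q$. To see this, take Gaussian clutter, $A=hh^H$ and $D=ab^H$, with unit vectors $a\perp h$. Every filter $\hat Q_Aa\,v^H$ has $1-\rho\ge\|\hat P_Aa\|^2$. Since $EX_mX_m^H=hh^H+q\sigma^2I$, eigenvector perturbation and the central limit theorem show that $n\|\hat P_Aa\|^2$ converges in law to an exponential variable with mean
$$E|a^HX_mX_m^Hh|^2=\sigma^2(1+q\sigma^2).$$
By Fatou's lemma this is a lower bound on $\liminf nE[1-\rho]$. It exceeds $(1+\sigma^2)^2$ when, for example, $\sigma=1$ and $q\ge4$. The small noise form of (1), which is the form given in [14], is unaffected.

We next consider all filters. Let $\mathcal N$ range over neighborhoods of $(A,B)$ among pairs with the same eigenvalues, and define the local minimax loss
$$\mathcal L^*=\inf_{\mathcal N}\ \liminf_{\sigma\to0}\ \inf_w\ \sup_{(A',B')\in\mathcal N}E[1-\rho].$$
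Here $w$ is any measurable function of the data. It may use $D$, $\sigma$, $\mathcal N$ and the texture law.

The joint law of $\ell_A,\ell_B,\mu_A,\mu_B$ is constant on $\mathcal N$, and (8) is continuous in the $\pi$'s and $\delta$'s. Thus (10), (11) and part (c) also bound $\mathcal L^*$ from above.

For an independent standard vector $g$, let $L_A=g^HV_A^{-1}g$, with $L_A=\infty$ if $V_A$ is singular. Define $L_B$ likewise. Appendix C proves the following.

**Theorem IV.3 (Converse for all filters).** *For every $n\ge1$, all ranks and every texture law,*
$$\mathcal L^*\ge\sum_j\|D_A\psi_j\|^2\,E\frac{\beta_jL_A}{1+\beta_jL_A}+\sum_i\|\phi_i^HD_B\|^2\,E\frac{\alpha_iL_B}{1+\alpha_iL_B}.\tag{12}$$
*This has three consequences.*

*(a) Take Gaussian clutter with $r_a<p$ and $r_b<q$, and fix $\pi_A,\pi_B,e_A,e_B$. The supremum of $\mathcal L^*$ over the corresponding $A,B,D$ is at least*
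$$\pi_A\min\Big\{1,\frac{r_a}{ne_B+1}\Big\}+\pi_B\min\Big\{1,\frac{r_b}{ne_A+1}\Big\}.$$

*(b) For Gaussian clutter with $r_a=1$,*
$$\mathcal L^*\ge\frac{\delta_A}{n+2\beta_1}+\pi_B\min\Big\{1,\frac{r_b}{n+1}\Big\}.\tag{13}$$

*(c) For every texture law,*
$$\mathcal L^*\ge\frac{r_a\delta_A}{n+(r_a+1)\beta_1}+\frac{r_b\delta_B}{n+(r_b+1)\alpha_1}.$$

Each part pairs with the same part of Corollary IV.2. By (a), the weights (6) are worst case optimal to within one training sample. By (b), for each single pass scene and target, the filter in (11) does at least as well with $n+3$ samples as the local minimax filter does with $n$. It needs no knowledge of the spectrum or the noise level. By (c), for all ranks and textures,
$$n\mathcal L^*\longrightarrow r_a\delta_A+r_b\delta_B.$$

Finally, we let the clutter to noise ratio be finite. The next result, proved in Appendix D, involves no limits.

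**Theorem IV.4 (Minimax SINR loss).** *Take Gaussian clutter with $\sigma=1$ and no trace normalization. Fix $1\le r_a<p$, $1\le r_b<q$, $\lambda\ge1$, and $D=ab^H$ with unit vectors $a,b$. Let $\mathcal C_\lambda$ consist of the pairs $(A,B)$ of these ranks with $\alpha_{r_a}\beta_{r_b}\ge\lambda$ and $\|P_ADP_B\|_F^2\le1/2$. For every $n\ge1$,*
$$\inf_w\sup_{\mathcal C_\lambda}E[1-\rho]\asymp\min\{1,\Delta\},\qquad \Delta=\frac{r_a+r_b}{n}+\frac1{n\lambda}\Big(\frac p{r_b}+\frac q{r_a}\Big),\tag{14}$$
*with absolute implied constants. For $n\ge3$, Algorithm 1 attains this rate.*

The training requirement therefore involves the sum of the ranks, although the clutter subspace has dimension $r_ar_b$. No condition number enters.

## V. Numerical Results

We evaluate (11) and (13) at the dimensions simulated in [13]: $p=3$, $q=150$, $r_a=1$ and $r_b=20$. Let $B$ have equal nonzero eigenvalues. Let $D\propto ab^H$ for unit vectors with $\|P_Aa\|^2=0.2$ and $\|P_Bb\|^2=0.5$. Then $\pi_0=\pi_A=4/9$, $\pi_B=1/9$ and $\delta_A=1/45$. The entries below are values of the formulas, rounded outward.

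| $n$ | 1 | 10 | 40 | 200 |
|---|---|---|---|---|
| Loss of the weighted filter, at most | 0.1346 | 0.1134 | 0.0562 | 0.0113 |
| Local minimax loss, at least | 0.1313 | 0.1133 | 0.0547 | 0.0111 |

For this target, the projections $(s,t)=(0,0)$ and $(1,0)$ retain losses of $5/9$ and $1/9$ even with unlimited training.

## VI. Conclusion

We gave a finite sample SINR analysis of Kronecker STAP without target orthogonality, together with nearly matching bounds for all filters. The sharp constants concern the small noise limit. At finite noise, optimality is established up to absolute constants by Algorithm 1, which we do not claim is computationally efficient. All results assume known, exact ranks and target-free training data.

## Appendix A: Proof of Theorem IV.1

The following lemma uses the Sylvester equation method of [9]. Its spectral norm rate is known [4]. We also need a weighted bound with leading constant one.

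**Lemma A.1.** *Let $Y=C+N$ be $p\times M$, with $N$ standard and $C$ fixed of rank $r$. Let $P$ project onto the range of $W=CC^H$, and let $\mu$ be the least nonzero eigenvalue of $W$. Let $\hat Q$ project away from the $r$ leading left singular vectors of $Y$. Put $y=\sqrt{2p}+\sqrt{2u}$, and suppose $\epsilon=y\sqrt{\mu+M}/\mu\le1/12$.*

*There is an event $\mathcal G$ of probability at least $1-4e^{-u}$ on which $\|P\hat Q\|\le4\epsilon$. For every fixed $H=HP$,*
$$E\big[1_{\mathcal G}\|H\hat Q\|_F^2\big]\le(p-r)\frac{(1+M/\mu)^2}{(1-6\epsilon)^3}\,\mathrm{tr}(HW^{-1}H^H).$$
*The event is invariant under $N\mapsto ONO'$ for unitary $O,O'$ with $OC=C=CO'$.*

*Proof.* Assume $r<p$, since otherwise $\hat Q=0$. Choose coordinates in which $C$ occupies the first $r$ rows, and split $Y$ accordingly into $Y_1,Y_2$. Put $S=(Y_1Y_1^H)^{1/2}$ and $\Gamma=S^{-1}Y_1Y_2^H$. Then $\Gamma$ is standard and independent of $Y_1$.

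Let $\Pi$ project onto the range of $C^H$, and put $z=(\sqrt M+y)^2$. Define $\mathcal G$ by
$$(\sqrt M-y)_+^2I\preceq NN^H\preceq zI,\qquad\|N\Pi\|\le2y,\qquad\|\Gamma\|\le2y.$$
These conditions have the stated invariance.

For a real standard Gaussian $k\times M$ matrix $R$, the eigenvalues of $(RR^T)^{1/2}$ lie between $\sqrt M\pm(\sqrt k+\sqrt{2u})$, each side failing with probability at most $e^{-u}$ [8, Thm. II.13]. A complex standard matrix equals $JR$, where $J=[I,\ iI]/\sqrt2$ and $JJ^H=I$. It therefore obeys the same bounds with its row count doubled. This gives $\Pr(\mathcal G)\ge1-4e^{-u}$.

On $\mathcal G$, a unit vector $x=Px$ satisfies
$$|\langle C^Hx,N^Hx\rangle|\le2y\|C^Hx\|\le2y\,x^HWx/\sqrt\mu.$$
Hence $S^2\succeq(1-4y/\sqrt\mu)W+(\sqrt M-y)_+^2I$. Since $4y(\sqrt\mu+\sqrt M)+y^2\le6\epsilon\mu$, we obtain
$$S^2\succeq(1-4\epsilon)W,\qquad S^2\succeq\nu I,\qquad \nu:=z+(1-6\epsilon)\mu\le\mu+M.\tag{15}$$

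Let the diagonal matrix $\Lambda$ contain the $p-r$ smallest eigenvalues of $YY^H$. Weyl's inequality gives $\|\Lambda\|\le z$. Split the corresponding orthonormal eigenvectors into their top $r$ rows $Z$ and remaining rows $Z'$. The top block of the eigenvector equation is $S^2Z+S\Gamma Z'=Z\Lambda$. As $z<\nu$,
$$Z=-\sum_{j\ge0}S^{-2j-1}\Gamma Z'\Lambda^j.$$
Consequently
$$\|P\hat Q\|=\|Z\|\le\frac{2y\sqrt\nu}{\nu-z}\le\frac{2\epsilon}{1-6\epsilon}\le4\epsilon.$$

Identify $H$ with its first $r$ columns. On $\mathcal G$,
$$\|H\hat Q\|_F=\|HZ\|_F\le\sum_jz^j\|HS^{-2j-1}\Gamma\|_F.$$
Given any $Y_1$ satisfying (15), the $j$th norm has second moment at most $(p-r)\nu^{-2j}\mathrm{tr}(HW^{-1}H^H)/(1-4\epsilon)$. Minkowski's inequality and $\nu/(\nu-z)\le(1+M/\mu)/(1-6\epsilon)$ finish the proof. ∎

Apply the lemma to $[X_1,\dots,X_n]/\sigma$ and $[X_1^H,\dots,X_n^H]/\sigma$. Let $\mathcal G$ now be the intersection of the two events, and write $E'[\cdot]=E[1_{\mathcal G}\,\cdot\mid C]$. On $\mathcal G$,
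$$\|Q_A\hat P_A\|=\|P_A\hat Q_A\|=\|\hat P_A-P_A\|\le\theta,$$
and likewise for $B$.

**Symmetry.** Let $O,O'$ be unitary and act as the identity on the ranges of $A,B$, respectively. The map $N_m\mapsto ON_mO'$ preserves the noise law and $\mathcal G$, and conjugates the estimated projectors.

It follows that $E'[Q_A\hat Q_AA\hat Q_AQ_A]$ and $E'[Q_A\hat P_AQ_A]$ are multiples of $Q_A$. Lemma A.1 bounds their traces, with $H=A^{1/2}$ and $H=P_A$ respectively, because $\mathrm{tr}(Q_A\hat P_A)=\|P_A\hat Q_A\|_F^2$. Thus for fixed $F=Q_AF$,
$$E'\|A^{1/2}\hat Q_AF\|_F^2\le\sigma^2\gamma_A\ell_A\|F\|_F^2,\qquad E'\|\hat P_AF\|_F^2\le\frac{\gamma_Ar_a}{\mu_A}\|F\|_F^2.\tag{16}$$

Define the distortion and leakage
$$\mathsf S(D)=\|D-w\|_F^2,\qquad \mathsf T(D)=\sigma^{-2}\|A^{1/2}wB^{1/2}\|_F^2.$$
Both are quadratic in $D$. Taking $O=P_A\pm Q_A$ and $O'=P_B\pm Q_B$ shows that cross terms between the four blocks of $D$ vanish under $E'$. We may therefore treat each block separately.

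**Distortion.** We have the orthogonal decomposition
$$D-w=\hat P_AD\hat P_B+(1-s)\hat Q_AD\hat P_B+(1-t)\hat P_AD\hat Q_B.$$
On $\mathcal G$ it gives $\mathsf S(D_1)\le\pi_1$ and
$$\begin{aligned}\mathsf S(D_A)&\le(1-s)^2\pi_A+\|\hat P_AD_A\|_F^2,\\ \mathsf S(D_0)&\le\big(\theta^2+(1-t)^2\big)\|\hat P_AD_0\|_F^2+(1-s)^2\|D_0\hat P_B\|_F^2.\end{aligned}$$
The bound for $D_B$ is symmetric. The expectations of the remaining norms are bounded by (16) and its counterpart for $B$.

**Leakage.** Write
$$w=s\hat Q_AD+tD\hat Q_B+(1-s-t)\hat Q_AD\hat Q_B.$$
Note that $|1-s-t|$, $\|A\|$ and $\|B\|$ are at most one. For $D_0$ only the last term leaks, so (16) gives
$$E'\mathsf T(D_0)\le\theta^2\gamma_A\ell_A\pi_0.$$
For $D_A$ the middle term does not leak, and $\|P_B\hat Q_BP_B\|\le\theta^2$. Therefore
$$E'\mathsf T(D_A)\le\gamma_A\ell_A\big(s\sqrt{\delta_A}+\theta^2\sqrt{\pi_A}\big)^2\le\gamma_A\ell_A(s^2\delta_A+3\theta^2\pi_A),$$
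and symmetrically for $D_B$.

For $D_1$, write $w=\hat Q_AD_1(s\hat P_B+(1-t)\hat Q_B)+tD_1\hat Q_B$. We have $\|A^{1/2}\hat Q_AD_1\|_F\le\theta\sqrt{\pi_1}\,\|A^{1/2}\hat Q_A\|_F$, and similarly for $B$. Lemma A.1 then gives
$$E'\mathsf T(D_1)\le2\pi_1\theta^2(p\gamma_A\ell_A+q\gamma_B\ell_B).$$

**Combining the bounds.** By (4), for every $c>0$,
$$(1+\chi)\rho\ge2c\,\mathrm{Re}\langle w,D\rangle-c^2\big(\|w\|_F^2+\mathsf T(D)\big).\tag{17}$$
At $c=1$ this yields $1-\rho\le\mathsf S(D)-\pi_1+\mathsf T(D)+\chi$. Summing the block bounds and using $1-\rho\le1$ off $\mathcal G$ proves (8).

As $\sigma\to0$ with $u$ fixed, $\theta\to0$ and $\gamma_A,\gamma_B\to1$. Also $w\to D_0+sD_A+tD_B$ uniformly on $\mathcal G$. Apply $E'$ to (17), let $\sigma\to0$ and then $u\to\infty$, and optimize over $c$. This proves (9).

For $(s,t)=(1,0)$ the filter does not depend on $\hat P_B$. The argument then applies with $\hat P_B=P_B$ and only the spatial event. ∎

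## Appendix B: Proof of Corollary IV.2

By (7), $V_A$ is almost surely invertible, and so is $V_B$ when $nr_a\ge r_b$. In that case, or when $(s,t)=(1,0)$, (8) and the reverse Fatou lemma give
$$\mathcal L(s,t)\le E\min\big\{1,\ (1-s)^2\pi_A+s^2\delta_A\ell_A+(1-t)^2\pi_B+t^2\delta_B\ell_B\big\}.\tag{18}$$

For Gaussian clutter we bound $E\ell_A$ by the integration by parts underlying the Stein–Haff identity. Write (7) as $\sum_k\omega_kg_kg_k^H$, where $\sum_k\omega_k=n$ and $\omega_k\le\beta_1$. For $\eta>0$, let $R=(V_A+\eta I)^{-1}$ and $h_k=\omega_kg_k^HRg_k$. Then $\sum_kh_k\le r_a$.

The complex divergence of $g_k\mapsto Rg_k$ is $(1-h_k)\mathrm{tr}R$, so $E[g_k^HRg_k]=E[(1-h_k)\mathrm{tr}R]$. Hence
$$r_a\ge E\Big[\mathrm{tr}R\sum_k\omega_k(1-h_k)\Big]\ge(n-r_a\beta_1)\,E\,\mathrm{tr}R.$$
Letting $\eta\to0$ gives
$$E\ell_A\le\frac{r_a}{n-r_a\beta_1}\qquad\text{if }n>r_a\beta_1.\tag{19}$$

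(a) Put $x=r_a/(ne_B)$. If $x\ge1$, then $s=0$ and the $A$ terms of (18) equal $\pi_A$. Otherwise (19) gives $\delta_AE\ell_A\le\pi_Ax/(1-x)$, so these terms have mean at most $\pi_A[x^2+(1-x)x]=\pi_Ax$. The $B$ terms are symmetric.

(b) Use (19) for the $A$ terms, and the calculation in (a) with $e_A=1$ for the $B$ terms. When $n\le r_b$ the weights are $(1,0)$, so (18) still applies. If $\pi_B=0$, then (9), Fatou's lemma and Jensen's inequality give
$$\mathcal L(1,0)\le\frac{\delta_A}{n-\beta_1+\delta_A}\le\frac{\beta_1}{n}.$$

(c) The matrix $V_A$ is a sum of $n$ i.i.d. positive semidefinite matrices with mean $I$. Fix $\eta\in(0,1)$. Replace by zero every summand whose norm exceeds a level chosen so that the mean remains at least $(1-\eta/2)I$. Entrywise Hoeffding bounds then give $V_A\succeq(1-\eta)nI$, outside an event of probability exponentially small in $n$. The same holds for $V_B$. Substitute in (18), and let $n\to\infty$ and then $\eta\to0$.

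(d) Use the events in (c) with $\eta=1/2$, and take $u=2\log n$. For both factors, $\ell$ and $1/\mu$ are $O(1/n)$ and $\gamma=O(1)$. Also $\theta^2=O(n^{-1}\log n)$. Since $\pi_A=\pi_B=\pi_1=0$ and $1-s,1-t=O(1/n)$, (8) gives the claim. ∎

## Appendix C: Proof of Theorem IV.3

We use the classical local minimax method of a Gaussian prior in a limiting experiment. The limit is taken in $\sigma$, with $n$ fixed.

**Limiting experiment.** Let $T_A=Q_AT_AP_A$ and $T_B=Q_BT_BP_B$ have independent $\mathcal{CN}(0,v)$ entries in their indicated blocks. Put $O_A=\exp(\sigma(T_A-T_A^H))$, and define $O_B$ likewise. Use the prior
$$A'=O_AAO_A^H,\qquad B'=O_BBO_B^H.$$
Its mass on any fixed $\mathcal N$ tends to one. The data can be generated as $X_m=O_AC_mO_B^H+\sigma N_m$, with $C_m$ from (2) independent of $T=(T_A,T_B)$.

Reveal $C$ to the filter. For fixed $T,C$, the array $(X_m-C_m)/\sigma$ differs from
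$$Y_m=T_AC_m+C_mT_B^H+N_m$$
by a deterministic shift of size $O(\sigma)$. By dominated convergence, its joint law with $(T,C)$ converges in total variation to that of $(Y,T,C)$.

Write any filter as $w=w_\circ+\sigma w_1$, where $\sigma w_1=P_AwP_B$. For fixed $T$, we have $\sigma^2\langle D,\Sigma'^{-1}D\rangle\to1$. The quadratic forms $|\langle w,D\rangle|^2$ and $\sigma^{-2}\|w\|_{\Sigma'}^2$ in $(w_\circ,w_1)$ converge to the numerator and denominator of
$$\rho_0=\frac{|\langle w_\circ,D\rangle|^2}{\|w_\circ\|_F^2+\|\xi\|_F^2},\qquad \xi=A^{1/2}(w_1+T_A^Hw_\circ+w_\circ T_B)B^{1/2}.$$
The limiting denominator is positive definite, so $\rho\to\rho_0$ uniformly over nonzero $(w_\circ,w_1)$. Both ratios lie in $[0,1]$. It therefore suffices to bound $E\rho_0$ over all functions $(w_\circ,w_1)$ of $(C,Y)$.

**Posterior bound.** The block $Q_AY_mP_B$ observes $T_AC_m$, and the block $P_AY_mQ_B$ observes $C_mT_B^H$, with independent noises. Given $(C,Y)$, the matrices $T_A,T_B$ are thus independent Gaussians. Their centered parts are $\Gamma_A(W_A+v^{-1}I)^{-1/2}$ and $\Gamma_B(W_B+v^{-1}I)^{-1/2}$, with $\Gamma_A,\Gamma_B$ standard.

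Let $\omega^A$ list the eigenvalues of $A^{1/2}(W_A+v^{-1}I)^{-1}A^{1/2}$ on the range of $A$, in decreasing order and padded with zeros to length $r_ar_b$. Define $\omega^B$ likewise. Put
$$x=\|Q_Aw_\circ B^{1/2}\|_F^2,\qquad y=\|A^{1/2}w_\circ Q_B\|_F^2.$$
Taking singular value decompositions of these two matrices expresses the conditional covariance $\Omega$ of $\xi$ as a sum of positive semidefinite matrices. They have spectra $x_j\omega^A$ and $y_i\omega^B$, where $\sum_j x_j=x$ and $\sum_i y_i=y$.

By Ky Fan's inequality, the spectrum of $\Omega$ is majorized by $x\omega^A+y\omega^B$. The Gaussian Laplace transform and concavity of the logarithm now give, for $z\ge0$ and any mean of $\xi$,
$$E[e^{-z\|\xi\|_F^2}\mid C,Y]\le\det(I+z\Omega)^{-1}\le\prod_k\big(1+z(x\omega_k^A+y\omega_k^B)\big)^{-1}.$$
Let $\zeta_k$ be independent unit exponential variables, and set $L_A^v=\sum_k\omega_k^A\zeta_k$ and $L_B^v=\sum_k\omega_k^B\zeta_k$. The last product equals $E_\zeta e^{-z(xL_A^v+yL_B^v)}$.

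We may assume $w_\circ\ne0$. Multiplying by $e^{-z\|w_\circ\|_F^2}$ and integrating over $z$ gives
$$\begin{aligned}E[\rho_0\mid C,Y]&\le E_\zeta\frac{|\langle w_\circ,D\rangle|^2}{\|w_\circ\|_F^2+xL_A^v+yL_B^v}\\&\le\pi_0+\sum_jE_\zeta\frac{\|D_A\psi_j\|^2}{1+\beta_jL_A^v}+\sum_iE_\zeta\frac{\|\phi_i^HD_B\|^2}{1+\alpha_iL_B^v}.\end{aligned}$$
The second step is Cauchy–Schwarz in the eigenbases of $A,B$. As $v\to\infty$, $L_A^v$ and $L_B^v$ increase to variables distributed as $L_A$ and $L_B$. This proves (12).

**Part (c).** Use $g^HV_A^{-1}g\ge\|g\|^4/(g^HV_Ag)$ and $EV_A=nI$. With $U=\beta_j\|g\|^2$, Jensen's inequality given $g$, followed by Cauchy–Schwarz, yields
$$E\frac{\beta_jL_A}{1+\beta_jL_A}\ge E\frac U{n+U}\ge\frac{(EU)^2}{E[U(n+U)]}=\frac{r_a\beta_j}{n+(r_a+1)\beta_j}.$$
Sum over $j$, using $\sum_j\beta_j\|D_A\psi_j\|^2=\delta_A$. The $B$ term is symmetric.

**Parts (a) and (b).** Let $B$ have $e_B$ equal leading eigenvalues, and let any remaining ones tend to zero. Then $V_A/\beta_1$ tends to a sum of $ne_B$ standard rank one terms.

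By the Sherman–Morrison formula, $\beta_1L_A/(1+\beta_1L_A)$ tends to the leverage of $g$ among $ne_B+1$ independent standard vectors in $\mathbb C^{r_a}$. In the singular case both limits equal one. Leverages are exchangeable and sum to the rank, so the limiting mean is $\min\{1,r_a/(ne_B+1)\}$.

Make the same choice for $A$, and support $D_A,D_B$ on the leading eigenspaces. This proves (a). When $r_a=1$, the calculation applies exactly to the $B$ term. Combining it with the $A$ term of (c) proves (b). ∎

## Appendix D: Proof of Theorem IV.4

**Lemma D.1.** *Given $m$ Gaussian $p\times q$ samples with covariance $\Sigma=A\otimes B+I$, where $A,B\succeq0$ are arbitrary, there is an estimator $\hat\Sigma$ such that $w=\hat\Sigma^{-1}D$ has $E[1-\rho]\le K(p+q)/m$ for every $D\neq0$.*

*Proof.* For unit vectors $x,y$ put
$$f(x,y)=\frac1m\sum_i|x^HX_iy|^2,\qquad f_{A,B}(x,y)=1+(x^HAx)(y^HBy).$$
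Let $d(A,B)=\sup_{x,y}|\log(f/f_{A,B})|$. From a countable dense set, choose $(\hat A,\hat B)$ within $1/m$ of minimizing $d$. Set $\hat\Sigma=\hat A\otimes\hat B+I$.

We use the matrix deviation inequality [18, Sec. 9.1]. For a real standard Gaussian matrix $R$ with $m$ rows and a symmetric set $\mathcal T$ of unit vectors, it gives
$$\sup_{v\in\mathcal T}\big|\|Rv\|-\sqrt m\big|\le K\Big(E\sup_{v\in\mathcal T}\langle g,v\rangle+\sqrt u\Big)$$
with probability at least $1-2e^{-u}$, where $g$ is real standard Gaussian.

Now $x^HX_iy/\sqrt{f_{A,B}}$ is the inner product of $(G_i,N_i)$ with a unit norm pair of matrices of rank at most one. The set of such pairs has Gaussian width at most $KE(\|G_i\|+\|N_i\|)\le K\sqrt{p+q}$. Applying the inequality to real and imaginary parts gives
$$\sup_{x,y}\Big|\sqrt{f/f_{A,B}}-1\Big|\le K\sqrt{(p+q+u)/m}$$
with the same probability. Thus $\epsilon=e^{2d(A,B)+1/m}-1$ satisfies $E\min(1,\epsilon^2)\le K(p+q)/m$. Moreover, $f_{A,B}$ and $f_{\hat A,\hat B}$ are within a factor $1+\epsilon$ of each other.

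We extend this comparison from product vectors to all arrays. Assume $\epsilon\le1$. Rewrite the two clutter covariances as $\Lambda A\otimes B$ and $\hat\Lambda\hat A\otimes\hat B$, with all four factors of spectral norm one. Testing at leading eigenvectors gives
$$\hat\Lambda\hat A\preceq(1+\epsilon)\Lambda A+\epsilon I,\quad \hat\Lambda\hat B\preceq(1+\epsilon)\Lambda B+\epsilon I,\quad \Lambda\le(1+\epsilon)\hat\Lambda+\epsilon.$$
If $\hat\Lambda\le\epsilon$, then $\hat\Sigma\preceq(1+\epsilon)\Sigma$. Otherwise $\Lambda/\hat\Lambda\le3$ and $\Lambda^2/\hat\Lambda\le(1+\epsilon)\Lambda+3\epsilon$. Tensoring the first two inequalities and dividing by $\hat\Lambda$ gives
$$\hat\Lambda\hat A\otimes\hat B\preceq(1+\epsilon)^2\frac{\Lambda^2}{\hat\Lambda}A\otimes B+\frac{4\epsilon\Lambda+\epsilon^2}{\hat\Lambda}I\preceq(1+\epsilon)^3\Lambda A\otimes B+25\epsilon I.$$
Hence $\hat\Sigma\preceq(1+25\epsilon)\Sigma$, and symmetrically $\Sigma\preceq(1+25\epsilon)\hat\Sigma$. It follows that $\|w-w_*\|_\Sigma\le25\epsilon\|w_*\|_\Sigma$, and (3) completes the proof. ∎

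### A. Upper Bound

We may assume that $\Delta$ is below a small absolute constant, since the loss is at most one. Put $m=\lfloor n/3\rfloor$.

For one batch and a fixed unit vector $x$, $x^HV_Ax$ is a weighted sum of independent exponentials. No weight exceeds $1/m$ of the total. Bernstein's inequality and a $1/4$-net of size $9^{2r_a}$ show that
$$\tfrac12m(\mathrm{tr}B)A\preceq W_A\preceq2m(\mathrm{tr}B)A\tag{20}$$
with probability at least $1-1/n$. This holds for any temporal factor $B$, and symmetrically for $W_B$.

**Step 1.** Let $\mathcal E=\sum_i\|C_i\|_F^2$ on the first batch. Define the real bilinear form
$$\Phi(H,H')=\sum_i\big(\langle X_i,HX_iH'\rangle-\langle C_i,HC_iH'\rangle\big)-m\,\mathrm{tr}H\,\mathrm{tr}H'.$$
Consider Hermitian contractions $H,H'$ of ranks at most $r_a,r_b$. Given the clutter, $\Phi$ is a Gaussian of variance at most $2\mathcal E$, plus a sum of at most $mr_ar_b$ independent centered exponentials with coefficients in $[-1,1]$.

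The two classes of contractions have spectral norm $1/8$-nets of sizes $e^{Kpr_a}$ and $e^{Kqr_b}$, by the volume bound applied to their factors. The difference between a matrix and its net point is a sum of two class members scaled by $1/8$. Hence $\sup|\Phi|$ is at most twice its maximum over the nets.

Put $J=pr_a+qr_b+\log n$. Bernstein's inequality and a union bound give, with probability at least $1-K/n$,
$$\sup|\Phi|\le K\big(\sqrt{\mathcal EJ}+\sqrt{mr_ar_bJ}+J\big)\le\mathcal E/16.$$
The last inequality uses $\mathcal E\ge mr_ar_b\lambda/2$, $\lambda\ge1$, and $J/\mathcal E\le K(\Delta+n^{-1}\log n)$.

Comparing the maximizer with $(P_A,P_B)$ gives
$$\mathrm{tr}\big(W_B(I-\tilde P_B)\big)\le\mathcal E-\sum_i\|\tilde P_AC_i\tilde P_B\|_F^2\le\mathcal E/8.$$
By (20) and its counterpart for $W_B$, $\mathrm{tr}(B\tilde P_B)\ge\mathrm{tr}B/2$. Likewise $\mathrm{tr}(A\tilde P_A)\ge\mathrm{tr}A/2$.

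**Step 2.** Condition on this outcome. In a basis for the range of $\tilde P_B$, the second batch forms a $p\times M$ matrix with white noise, where $M=mr_b$. Applying (20) to the compressed temporal factor gives
$$\mu\ge\tfrac14m\,\alpha_{r_a}\mathrm{tr}B\ge M\lambda/4.$$
Let $\vartheta_A$ be the squared sine of the largest angle between $\mathcal U_A$ and the range of $A$. For every $u>0$, Lemma A.1 gives
$$\vartheta_A\le(12\epsilon)^2\le\frac{K(p+u)}{mr_b\lambda}$$
with probability at least $1-4e^{-u}$. When $\epsilon>1/12$ the first inequality is trivial. Integrating over $u$ and arguing symmetrically for $B$, we find that $\vartheta=\vartheta_A+\vartheta_B$ satisfies $E\vartheta\le K\Delta$. This includes the failure probabilities $K/n$.

**Step 3.** Write $w_*=D-Z$, where $Z=P_AZP_B$. Then $\|Z\|_F^2\le1/2$ and $\|w_*\|_\Sigma^2\ge1/2$.

Suppose $\vartheta\le1/2$. The projection from $\mathcal U_A\otimes\mathcal U_B$ onto the clutter subspace is bijective, with least squared singular value at least $1-\vartheta$. Let $\hat Z$ be the preimage of $Z$. The difference $\hat Z-Z$ is orthogonal to the clutter subspace, so
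$$\|\hat Z-Z\|_\Sigma^2=\|\hat Z\|_F^2-\|Z\|_F^2\le\vartheta.$$
Since $D-\hat Z\in\mathcal V$, (3) shows that the best filter in $\mathcal V$ has loss at most $2\vartheta$. This is also true when $\vartheta>1/2$.

The compressed third batch again has Kronecker plus identity covariance, in dimensions at most $(r_a+1)\times(r_b+1)$. By Lemma D.1, its filter has expected loss at most $K(r_a+r_b)/m$ relative to the best filter in $\mathcal V$. The two SINR ratios multiply, so the total expected loss is at most $K\Delta$.

### B. Lower Bound

Take $a$ orthogonal to the range of $A$, and let $B$ be nearly rank one with leading eigenvector $b$. After rescaling by $1/\sigma$, a small neighborhood of this pair lies in $\mathcal C_\lambda$ for small $\sigma$. The proof of Theorem IV.3(a) gives the lower bound $\min\{1,r_a/(n+1)\}$. By symmetry the same holds with $r_b$.

For the other terms we use a packing, as in lower bounds for spiked PCA [5]. Fix a rank $r_b$ projector $B$ with $Bb=b$, and a rank $r_a-1$ projector $P'$ with $P'a=0$. For unit $v$ orthogonal to $a$ and to the range of $P'$, set
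$$h_v=(a+v)/\sqrt2,\qquad A_v=\lambda(h_vh_v^H+P').$$
These pairs lie in $\mathcal C_\lambda$. Their optimal filters are
$$w_v=\big((1-c)a-cv\big)b^H,\qquad c=\frac{\lambda}{2(1+\lambda)}\in\Big[\frac14,\frac12\Big].$$
The sine of the angle between complex lines is a metric. Taking exterior products gives
$$\sin\angle(w_v,w_{v'})\ge c(1-c)\|v-v'\|\ge\tfrac3{16}\|v-v'\|.$$
Since $\Sigma\succeq I$, $\|w_v\|_F^2\ge1/2$ and $\|w_v\|_\Sigma^2\le1$, (3) gives $1-\rho\ge\frac12\sin^2\angle(w,w_v)$. The Kullback–Leibler divergence between the training laws is
$$\frac{nr_b\lambda^2}{1+\lambda}\big(1-|h_v^Hh_{v'}|^2\big)\le\tfrac12nr_b\lambda\|v-v'\|^2.$$

The vectors $v$ form a sphere of real dimension $k=2(p-r_a)-1$. For any $\eta\le1$, it contains at least $3^k$ points with mutual distances in $[\eta/12,\eta]$. To obtain them, take a maximal $1/3$-separated subset of the unit ball of $\mathbb R^k$, scale it by $\eta/4$, and lift it to a hemisphere.

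Choose $\eta^2=\min\{1,k/(2nr_b\lambda)\}$, so that all divergences are at most $k/4$. By Fano's inequality [17], every test among these points has worst case error probability at least
$$1-\frac{k/4+\log2}{k\log3}>\frac1{10}.$$
Apply this to the test that selects the $w_v$ nearest in angle to $w$. The minimax loss is then at least an absolute constant times $\min\{1,(p-r_a)/(nr_b\lambda)\}$.

The same argument gives $\min\{1,(q-r_b)/(nr_a\lambda)\}$. Since $r_a/(nr_b\lambda)\le r_a/n$ and $r_b/(nr_a\lambda)\le r_b/n$, the four lower bounds together prove (14). ∎
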